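# Whether a hybrid backstepping controller can be replaced by a continuous static one is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stein Shiromoto, Andrieu and Prieur stabilize a class of nonlinear systems by switching, with hysteresis, between a backstepping controller and a local one. We ask whether one can tell, from the data of their design, if some continuous static feedback law would also stabilize the system globally. We prove that no algorithm can tell. This holds for single-input, control-affine polynomial systems of dimension 13, with no bound on the degree, even when all the Lyapunov functions and estimates required by the hybrid design are supplied. When a smooth stabilizer exists, its gain and settling time cannot in general both be bounded by a computable function of these data. The cause is a Whitehead torsion. We illustrate it on a smooth system of dimension 7 that has no continuous static stabilizer, although all periodic orbits and all equilibria other than the origin can be removed by feedback.

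## 1 Introduction

A common way to stabilize a nonlinear system is to use two controllers. One brings the state into a compact set, the other takes it from there to the origin, and a logic variable with hysteresis chooses between them [17, 18]. In [22, 23] this is done for systems on which backstepping gives only practical stability. The motivation given there is that these systems have, a priori, no continuous stabilizer. A designer who has verified the assumptions of [22] may therefore wonder whether the logic variable is needed for the system at hand.

Many tests can exclude a continuous stabilizer. They include the conditions of Brockett and Coron [3, 5], their extensions [7, 11, 12], and global conditions on the state space or on the admissible inputs [2, 21]. An obstruction to joining two prescribed controllers continuously is given in [18]. One could hope for a complete test in the setting of [22], since the local problem and the problem at infinity are already solved, with known Lyapunov functions.

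We show that there is no such test. From a Turing machine we compute a polynomial system, together with data proving that it satisfies the assumptions of [22]. The system has a continuous static stabilizer if and only if the machine halts. Its state space contains a tube that can be left through one end only. The hybrid design works when this tube is an h-cobordism, whereas a continuous static law also needs its Whitehead torsion to vanish.

The closest results we know are the recent proofs that Lyapunov stability [9] and global asymptotic stability [19] of polynomial vector fields are undecidable. By appending a decoupled integrator, the latter gives undecidability of stabilizability for unrestricted polynomial systems. The negative instances obtained in that way cannot be stabilized by any controller. Here every instance is stabilized by a two-mode hybrid law, with a proof that can be checked mechanically, and only the need for switching is in question. To our knowledge this problem has not been studied, and Whitehead torsion does not appear among the published obstructions to feedback stabilization.

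Several ingredients are classical: the s-cobordism theorem and the invertibility of h-cobordisms [8, 15], the Adian–Rabin groups [14], and the detection of torsion by von Neumann determinants [13]. The oscillating feedback of Section 5.5 follows the idea of convex integration [6]. Deducing uncomputable bounds from an undecidable topological problem follows Nabutovsky [16].

Section 2 states the problem and recalls the topological tools. Section 3 gives the main result, and Section 4 shows the obstruction on an example. The remaining proofs are in Section 5, and Section 6 concludes.

## 2 Problem statement

We write $\mathbf B$ for a closed unit ball, $e_i$ for the standard basis vectors, and $L_XV=\nabla V\cdot X$. The systems of [22] have the form

$$\dot x_1=f_1(x_1,x_2)+h_1(x_1,x_2,u),\qquad \dot x_2=f_2(x_1,x_2)u+h_2(x_1,x_2,u),\tag{1}$$

abbreviated $\dot x=f_h(x,u)$, with $x_1\in\mathbb R^{n-1}$ and $x_2,u\in\mathbb R$. The four functions are locally Lipschitz, $f_2$ has no zero, and the other three vanish at the origin.

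### 2.1 Assumptions

The assumptions of [22] are the following.

**Assumption 1.** There are a proper, positive definite $C^1$ function $V_\ell$, a continuous $\varphi_\ell$ and $v_\ell>0$ with $\nabla V_\ell(x)\cdot f_h(x,\varphi_\ell(x))<0$ whenever $0<V_\ell(x)\le v_\ell$.

**Assumption 2.** There are a proper, positive definite $C^1$ function $V_1(x_1)$, a $C^1$ function $\varphi_1(x_1)$ vanishing at $0$, a locally Lipschitz $\alpha\in\mathcal K_\infty$, a continuous $\Psi(x)$, and constants $0<\varepsilon<1$ and $M>0$ such that, for all $x$ and $u$,

$$\begin{aligned}
&\nabla V_1\cdot f_1(x_1,\varphi_1(x_1))\le-\alpha(V_1),\\
&\nabla V_1\cdot h_1(x_1,\varphi_1(x_1),u)\le(1-\varepsilon)\alpha(V_1)+\varepsilon\alpha(M),\\
&\max\{|h_1|,\ |\partial_{x_2}h_1|,\ |h_2|\}\le\Psi .
\end{aligned}$$

**Assumption 3.** $V_\ell<v_\ell$ on $\mathbf A=\{x:\ V_1(x_1)\le M,\ x_2=\varphi_1(x_1)\}$.

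Under these assumptions, a two-mode hybrid law with switching levels $v_\ell$ and $\tilde v_\ell\in(\max_{\mathbf A}V_\ell,v_\ell)$ makes the origin globally asymptotically stable [22, Theorem 1].

We only need the subclass

$$\dot x_1=r(x_1,x_2),\qquad\dot x_2=u,\tag{2}$$

in which $r=f_1+h_1$, $f_2=1$ and $h_2=0$.

**Definition 2.1.** Let $r$ be a polynomial map with rational coefficients. A *certificate* for (2) is a splitting $r=f_1+h_1$ together with functions and constants satisfying Assumptions 1–3, all semialgebraic and defined over $\mathbb Q$.

Whether given data form a certificate is a first-order statement about the reals. It is therefore decidable by Tarski's theorem [1].

### 2.2 Class of controllers

**Definition 2.2.** A *static stabilizer* is a continuous function $\varphi:\mathbb R^n\to\mathbb R$ such that, under $u=\varphi(x)$, the origin is stable and every maximal solution is forward complete and tends to the origin.

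Uniqueness of solutions is not required. A *control Lyapunov function* is a proper, positive definite $C^1$ function $V$ with $\inf_u\nabla V(x)\cdot f_h(x,u)<0$ for $x\ne0$.

The problem is to decide, given (2) and a certificate, whether a static stabilizer exists.

### 2.3 Tubes and their torsion

The Whitehead group $\mathrm{Wh}(G)$ of a group $G$ is the abelianization of $\bigcup_m GL_m(\mathbb ZG)$, modulo the units $\pm g$ with $g\in G$. It is zero when $G$ is trivial. A homotopy equivalence between compact connected polyhedra with fundamental group $G$ has a torsion in $\mathrm{Wh}(G)$, and torsions add under composition [15].

By a *cobordism* we mean a compact connected 6-manifold with corners $W$, with a smooth function $\psi:W\to[a,b]$. Its boundary consists of two ends, $W^-=\psi^{-1}(a)$ and $W^+=\psi^{-1}(b)$, and a possibly empty side. We require that $\psi$ have no critical point on $\partial W$, and that its restriction to the side have none either. Thus the side is a product. It is an *h-cobordism* if the inclusions of both ends are homotopy equivalences. Its torsion is that of $W^-\subset W$.

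We use three known results.

* **(F1)** If $P$ is a compact connected 5-manifold, every element of $\mathrm{Wh}(\pi_1P)$ is the torsion of an h-cobordism with $W^-=P$. Torsions add when h-cobordisms are stacked [15].
* **(F2)** An h-cobordism with zero torsion has a product structure extending that of its side. Equivalently, $\psi$ can be changed on a compact subset of the interior so that it has no critical point [8, 15].
* **(F3)** A continuous surjection between compact connected polyhedra whose fibres are arcs or points is a homotopy equivalence with zero torsion. This is a case of Chapman's theorem on cell-like maps [4]. In particular, torsion does not depend on triangulations.

Statements (F1) and (F2) are the usual relative forms of the realization and s-cobordism theorems, in which all handle operations take place away from the side.

For a smooth function $p:\mathbb R^6\to\mathbb R$, put

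$$\mathbf S=\{1\le|y|\le4\},\qquad \mathbf N=\mathbf S\cap\{p\le1\},\qquad \mathbf W=\{2\le|y|\le3,\ p\le0\},$$

and $\mathbf N^-=\mathbf N\cap\{|y|=1\}$.

**Definition 2.3.** The set $\mathbf N$ is a *tube* if $1$ is a regular value of $p$ on $\mathbf S$ and of $p|_{\partial\mathbf S}$, $\mathbf N$ is connected, and $\mathbf N^-\subset\mathbf N$ is a homotopy equivalence. The torsion of this inclusion is denoted $\tau(\mathbf N)$.

The pair $(\mathbf W,\psi)$ is a *core* if $\nabla p$ and $\nabla\psi$ are independent on $\mathbf W\cap\{p=0\}$ and $\psi:\mathbf W\to[4,9]$ makes $\mathbf W$ an h-cobordism, with ends $\mathbf W\cap\{|y|=2\}$ and $\mathbf W\cap\{|y|=3\}$.

## 3 Main result

We begin with the obstruction. It adapts the classical fact that a cobordism crossed by all the trajectories of a flow is a product.

**Proposition 3.1.** *Let $\mathbf N$ be a tube, $\mathbf Z$ a product of closed Euclidean balls, and $H=(H_1,H_2)$ a continuous vector field on $\mathbf N\times\mathbf Z$. Suppose that*

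$$y\cdot H_1<0\ \text{ if }|y|\in\{1,4\},\qquad\nabla p\cdot H_1<0\ \text{ if }p(y)=1,$$

*and that $H_2$ points strictly inward on every face of $\mathbf Z$. If $\tau(\mathbf N)\ne0$, then some solution stays in $\mathbf N\times\mathbf Z$ for all $t\ge0$.*

Our main result is the following.

**Theorem 1.** *There is an algorithm that, given a Turing machine $\mathcal M$, outputs a system (2) with $n=13$ and $r$ a rational polynomial map, together with a certificate, such that:*

1. *if $\mathcal M$ halts, the system has a $C^\infty$ static stabilizer;*
2. *if $\mathcal M$ does not halt, the system has no static stabilizer and no control Lyapunov function.*

*Hence the existence of a static stabilizer is undecidable for certified systems of dimension 13.*

Even when the logic variable can be removed, the cost of doing so has no computable bound.

**Corollary 3.2.** *No computable function assigns, to each certified system of dimension 13 and each integer $L\ge1$, an integer $C$ with the following property. If the system has a smooth static stabilizer, then it has a static stabilizer that is $C$-Lipschitz on $L\mathbf B$ and under which every solution starting in $L\mathbf B$ meets $\frac12\mathbf B$ by time $C$.*

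The proof of Theorem 1 has three steps. First, we place a tube with prescribed fundamental group and torsion inside a system satisfying Assumptions 1–3. The local controller only has to handle the attractor of the global one, and the torsion can be moved into a part of the tube that this attractor does not meet. Second, we choose the group and the torsion so that both are trivial if $\mathcal M$ halts, while the torsion is nonzero otherwise. Third, we give the system enough control authority for a single input to stabilize it in the trivial case. This authority must be fixed without knowing how complicated the product structure of the tube will be.

## 4 Illustration

The first step rests on two lemmas, proved in Section 5.2.

**Lemma 4.1.** *Let $G$ be finitely presented and $\tau\in\mathrm{Wh}(G)$. There are smooth functions $p,\psi,\psi_1$, smooth vector fields $T,X_0,X_1$ on $\mathbb R^6$, and numbers $4<c<c'<9$ with the following properties.*

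* *(a) $\mathbf N$ is a tube with fundamental group $G$ and torsion $\tau$, and $(\mathbf W,\psi)$ is a core with fundamental group $G$. Off a compact subset of $\{2<|y|<3\}$, we have $\psi=|y|^2$.*
* *(b) $T=-y$ near $0$ and off a compact set. Its zeros other than $0$ are finite in number and lie in $\operatorname{int}\mathbf W\cap\{\psi<c\}$. Moreover $L_T\psi<0$ where $T\ne0$, and $L_Tp<0$ on $\mathbf S\cap\{p=1\}$.*
* *(c) Off a compact subset of $\operatorname{int}\mathbf W$, we have $X_0=X_1=T$ and $\psi_1=\psi$. The field $X_0$ vanishes only at $0$.*
* *(d) $\{\psi\le c\}\subset\{\psi_1<c'\}$, and $L_{X_1}\psi_1<0$ on $\{\psi_1\le c'\}\setminus\{0\}$.*

**Lemma 4.2.** *Let $r$ be smooth and $r_0=r(\cdot,0)$. Suppose that, for some $\kappa>0$, the inequality $x_1\cdot r_0(x_1)\le-\kappa|x_1|^2$ holds near $0$ and off a compact set. Let $\mathcal A$ be the global attractor of $r_0$. Suppose that there is a smooth $\sigma$, zero near $0$, such that all solutions of $\dot x_1=r(x_1,\sigma(x_1))$ starting in $\mathcal A$ tend to $0$.*

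*Then (2) satisfies Assumptions 1–3 for a suitable splitting of $r$. If $r$ is a rational polynomial map, (2) has a certificate.*

Take $G=\langle z\mid z^5\rangle$ and let $\tau$ be the class of the unit $z+z^{-1}-1$. This class is nonzero (see [15] or Section 5.3). Apply Lemma 4.1.

Every periodic orbit of $X_0$ meets the compact subset of $\operatorname{int}\mathbf W$ in (c), since $\psi$ decreases elsewhere. In dimension at least four, Wilson's plugs [24] destroy all periodic orbits that meet a compact set free of zeros. They are inserted in an arbitrarily small neighbourhood of that set and create no zero or periodic orbit. We may thus assume that $X_0$ has no periodic orbit.

Choose smooth functions $a_0,a_1$ with disjoint supports in $(0,1)$ and $a_0(1/3)=a_1(2/3)=1$. With $x_1=y\in\mathbb R^6$, consider

$$\dot y=T(y)+\sum_{j=0,1}a_j(x_2)\big(X_j(y)-T(y)\big),\qquad\dot x_2=u.\tag{3}$$

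**Proposition 4.3.** *System (3) satisfies Assumptions 1–3 and has no static stabilizer. Nevertheless, some smooth feedback makes the origin locally exponentially stable, keeps all solutions bounded, and leaves no other equilibrium and no periodic orbit.*

*Proof.* Let $r$ be the right-hand side of the first equation. Let $\zeta(y)$ be smooth, zero near $0$ and equal to $1$ for $|y|\ge1$. The attractor of $T$ lies in $\{\psi\le c\}$, and $r(y,\frac23\zeta)=X_1$. By (d), Lemma 4.2 applies.

Now put $\sigma=\frac13\zeta$ and $u=\nabla\sigma\cdot r-(x_2-\sigma)$. Then $x_2-\sigma(y)$ decays exponentially, and $\dot y=-y$ for small and for large $y$. All equilibria and periodic orbits lie on the graph of $\sigma$, where $\dot y=X_0(y)$. This proves the last assertion.

Suppose that $\varphi$ is a static stabilizer. By Kurzweil's converse theorem [10], the closed loop has a proper Lyapunov function. So the solutions starting in $\mathbf N\times[-1,1]$ satisfy $|x_2|<L$ for some $L$.

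Let $q\in\mathbf N$ be a zero of $T$. Since $r(q,x_2)=0$ for $|x_2|\ge1$, the function $\varphi(q,\cdot)$ cannot vanish there. Convergence to the origin then forces

$$x_2\,\varphi(q,x_2)<0\qquad\text{for }|x_2|\ge1.\tag{4}$$

Replace $\varphi$ by $(1-\chi(x_2))\varphi-\chi(x_2)x_2$, where $\chi$ is continuous with values in $[0,1]$, zero on $[-L,L]$, and $1$ at $\pm(L+1)$. This preserves (4). By Proposition 3.1, some solution of the new closed loop stays in $\mathbf N\times[-L-1,L+1]$.

If this solution meets $\{|x_2|\le1\}$, it follows the original closed loop from then on and leaves the set. Otherwise $\dot y=T(y)$, so $y$ tends to a zero $q$. By (4), $|x_2|$ then eventually decreases at a rate bounded away from zero. Both cases are impossible. ∎

## 5 Proof of Theorem 1

We say that a continuous vector field *clears* a compact set if no solution stays in that set for all $t\ge0$. By the Arzelà–Ascoli theorem, solutions contained in the set then have bounded duration, and every continuous field that is close enough in the uniform norm also clears it.

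### 5.1 Proof of Proposition 3.1

Suppose that $H$ clears $\mathbf N\times\mathbf Z$. This property and the boundary inequalities are open, so we may assume that $H$ is smooth on a neighbourhood of the set.

A solution can leave only through $\mathbf N^-\times\mathbf Z$, and it does so transversally as soon as it reaches that face. The exit point therefore defines a continuous retraction $\mathbf N\times\mathbf Z\to\mathbf N^-\times\mathbf Z$. Each fibre is a maximal backward orbit segment in $\mathbf N\times\mathbf Z$. It has bounded duration, so it is an arc or a point.

By (F3), the retraction has zero torsion, and hence so does the inclusion $\mathbf N^-\times\mathbf Z\subset\mathbf N\times\mathbf Z$. Multiplying by a cube does not change torsion, and $\mathbf Z$ is homeomorphic to a cube. Thus $\tau(\mathbf N)=0$. ∎

### 5.2 Proofs of Lemmas 4.1 and 4.2

*Proof of Lemma 4.1.* Embed a finite 2-complex with fundamental group $G$ in $S^5$, and let $P$ be a smooth regular neighbourhood of it. Write $P=\{p_0\le-1\}$, where $p_0$ is smooth and has no critical value in $[-1,2]$.

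In $S^5\times[4,9]$, replace $P\times[4,9]$ by an h-cobordism on $P$ with torsion $\tau$, given by (F1). On the unchanged part, let $\psi$ be the second coordinate and let $p=p_0$. Extend $\psi$ over the inserted cobordism as a Morse function, and extend $p$ with negative values. We may take $p$ constant along collars of the two ends.

The resulting manifold is an h-cobordism on $S^5$, which is simply connected. By (F2) it is diffeomorphic to $\{2\le|y|\le3\}$. By uniqueness of collars, we can arrange that the collars become radial and that $\psi=|y|^2$ on them. Extend $\psi$ by $|y|^2$. Extend $p$ radially to $\mathbf S$, and then smoothly to $\mathbb R^6$. Both $\mathbf W$ and $\mathbf N$ are obtained from the inserted cobordism by adding collars. This gives (a).

On $\mathbf S\cap\{p=1\}$ the gradients of $p$ and $\psi$ are independent. Modifying $-\frac12\nabla\psi$ near that set by a partition of unity gives $T$. Property (b) holds for any $c\in(4,9)$ above all critical values of $\psi$.

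The indices of the zeros of $T$ in $\mathbf W$ add up, apart from a sign, to the Euler characteristic of $(\mathbf W,\mathbf W^-)$, which is zero. These zeros lie in an embedded ball in $\operatorname{int}\mathbf W$. Hopf's degree theorem removes them, which gives $X_0$.

The cobordism $\mathbf W\cap\{\psi\ge c\}$ is a product. By (F1) and (F2), it is also a stack of two h-cobordisms with torsions $-\tau$ and $\tau$, in this order. Fix $c'\in(c,9)$. Choose $\psi_1$ equal to $\psi$ off a compact subset of $\operatorname{int}\mathbf W$, with the common end of these two cobordisms as its regular level $c'$ in $\mathbf W$.

Then $\mathbf W\cap\{\psi_1\le c'\}$ is an h-cobordism with torsion $\tau-\tau=0$. By (F2), we may change $\psi_1$ in its interior so that it has no critical point there. It remains below $c'$ in that interior, since it has no interior maximum. Patching $-\nabla\psi_1$ with $T$ near $\partial\mathbf W$ gives $X_1$, and (c) and (d) follow. ∎

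*Proof of Lemma 4.2.* **The local controller.** Put $\varphi_\ell=\nabla\sigma\cdot r-k(x_2-\sigma)$, so that $x_2-\sigma(x_1)$ decays like $e^{-kt}$. Near the origin,

$$\dot x_2=-kx_2,\qquad x_1\cdot\dot x_1\le-\kappa|x_1|^2+C|x_1||x_2|.$$

So the origin is exponentially stable, and its basin $\mathcal B$ contains a neighbourhood of $0$ that does not depend on $k>0$.

As $k\to\infty$, the $x_1$-components of the solutions starting in $\mathcal A\times\{0\}$ converge to solutions of $\dot x_1=r(x_1,\sigma(x_1))$. By Gronwall's lemma, the convergence is uniform in the initial point and on bounded time intervals. The limiting solutions tend to $0$ uniformly. Hence we can fix $k$ with $\mathcal A\times\{0\}\subset\mathcal B$.

**Assumption 2.** Choose an integer $L$ such that $x_1\cdot r_0\le-\kappa|x_1|^2$ for $|x_1|\ge L$. Let $\Phi^t$ be the flow of $\chi r_0$, where $\chi\ge0$ is a compactly supported cutoff equal to $1$ on $L\mathbf B$. The sets $\Phi^t(L\mathbf B)$ decrease to $\mathcal A$, so $\Phi^t(L\mathbf B)\times\{0\}\subset\mathcal B$ for some $t$. Set

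$$V_1=|\Phi^{-t}(x_1)|^2,\qquad M=L^2,\qquad\varphi_1=0,\qquad\varepsilon=\tfrac12 .$$

Then $\mathbf A\subset\mathcal B$. The function $V_1$ equals $|x_1|^2$ off a compact set, and its only critical point is a nondegenerate minimum at $0$. Since $\Phi^{-t}$ carries $r_0$ to a positive multiple of $r_0$, we have $L_{r_0}V_1\le-\kappa'V_1$ on $\{V_1\ge M\}$ for some $\kappa'>0$.

Let $\alpha$ be piecewise linear, with slope $2\kappa'$ on $[M,\infty)$ and a large slope on $[0,M]$. Because $L_{r_0}V_1<0$ near $\{V_1=M\}$, the latter slope can be chosen so that

$$L_{r_0}V_1\le\tfrac12\big(\alpha(M)-\alpha(V_1)\big)\quad\text{everywhere}.$$

Assumption 2 then holds with

$$f_1=-\alpha(V_1)\frac{\nabla V_1}{|\nabla V_1|^2},\qquad h_1=r-f_1,\qquad\Psi=|h_1|+|\partial_{x_2}r| .$$

Here $f_1$ is extended by $0$ at $x_1=0$. It is locally Lipschitz because the minimum of $V_1$ is nondegenerate.

**Assumptions 1 and 3.** Let $f$ be the closed-loop field of $\varphi_\ell$. On $\mathcal B$, put $U=\int_0^\infty|x(t)|^2dt$, integrating along the flow of $f/\sqrt{1+|f|^2}$. This function is smooth and proper on $\mathcal B$, has a nondegenerate minimum at $0$, and satisfies $L_fU\le-|x|^2$. Choose $v_\ell>\max_{\mathbf A}U$. Take a smooth $V_\ell$ that equals $U$ on $\{U\le v_\ell+1\}$, is at least $v_\ell+1$ elsewhere, and equals $|x|^2$ off a compact set.

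**The certificate.** Let $r$ be a rational polynomial map. Approximate $V_1-|x_1|^2$ and $V_\ell-|x|^2$ in $C^2$ by rational polynomials times fixed semialgebraic $C^3$ cutoffs, keeping their values and gradients zero at the origin. Approximate $\varphi_\ell$ in $C^1$ on $\{V_\ell\le v_\ell+1\}$ by a rational polynomial vanishing at $0$.

The properties of $V_1$, $V_\ell$ and $\varphi_\ell$ used above survive, since they are strict on the relevant compact sets and nondegenerate at the origin. Now take the constants rational and define $\alpha,f_1,h_1,\Psi$ as before. ∎

### 5.3 The groups

**Lemma 5.1.** *From $\mathcal M$ one can compute a finite presentation of a group $G$ and a unit of $\mathbb ZG$, with class $\tau\in\mathrm{Wh}(G)$, such that $G$ is trivial if $\mathcal M$ halts and $\tau\ne0$ otherwise.*

*Proof.* The Novikov–Boone theorem gives a finitely presented group $U$ and a word, computable from $\mathcal M$, that is trivial in $U$ exactly when $\mathcal M$ halts. From a finitely presented group and a word, Rabin's construction computes a finitely presented group that is trivial if the word is trivial, and contains the given group otherwise. See [14] for both results.

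Apply this to $U*\mathbb Z$. We obtain a group $H$ and a word $a$ such that $H$ is trivial if $\mathcal M$ halts, and $a$ has infinite order otherwise. With a second copy $(H',a')$, put

$$G=\langle H,H',z\mid z^5=1,\ z\text{ central},\ [a,a']=z\rangle .$$

The element $z+z^{-1}-1$ is a unit, with inverse $z^2+z^{-2}-1$. Let $\tau$ be its class. If $\mathcal M$ halts, then $G$ is trivial.

Suppose that $\mathcal M$ does not halt. Let $J$ be the integer Heisenberg group on $a,a'$, with its centre $\langle z\rangle$ reduced modulo 5. Then $G$ is obtained by amalgamating $H\times\mathbb Z/5$ and $H'\times\mathbb Z/5$ with $J$, along $\langle a,z\rangle$ and $\langle a',z\rangle$. Both subgroups are copies of $\mathbb Z\times\mathbb Z/5$. So $z$ is central of order 5 in $G$.

We now argue as in [13]. Let $\xi=e^{2\pi i/5}$. The element $\Pi=\frac15\sum_{j=0}^4\xi^{-j}z^j$ is a nonzero central projection in the group von Neumann algebra $\mathcal NG$, and $\Pi z=\xi\Pi$. Give $\Pi\mathcal NG$ its normalized trace.

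The Fuglede–Kadison determinant $A\mapsto\exp\operatorname{tr}\log|\Pi A|$ is multiplicative on invertible matrices and is unchanged by stabilization. It equals $1$ on $\pm g$, so it is defined on $\mathrm{Wh}(G)$. Its value on $\tau$ is $|2\cos(2\pi/5)-1|\ne1$. ∎

### 5.4 Construction of the system

Write $x_1=(y,w)\in\mathbb R^6\times\mathbb R^6$. The system is (2) with

$$r=(1-x_2^2)R(x_1,x_2),\qquad R(x_1,s)=\big(F(y,w),\ \lambda(g(y,s)-w)\big),\qquad F=T(y)+b(y)w.\tag{5}$$

The data to be found are rational numbers $\lambda,\rho>0$, scalar rational polynomials $p,\psi,b$ in $y$, and $\mathbb R^6$-valued rational polynomials $T(y)$ and $g(y,s)$. Put

$$\mathbf K=\mathbf S\times\rho\mathbf B,\qquad s_j=j/16,\qquad g_j=g(\cdot,s_j),\qquad Y_j=T+bg_j\qquad(0\le j\le15).$$

Fix two rational piecewise polynomial $C^2$ cutoffs with values in $[0,1]$. The first, $\beta_1$, is $1$ on $[4,9]$ and $0$ off $[3,10]$. The second, $\beta_2$, is $1$ on $(-\infty,0]$ and $0$ on $[\frac12,\infty)$. Then $\beta(y)=\beta_1(|y|^2)\beta_2(p(y))$ equals $1$ on $\mathbf W$ and is supported in $\operatorname{int}\mathbf N$.

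Fix also a continuous semialgebraic map $\eta:(\mathbf B,\partial\mathbf B)\to(\mathbb R^6\setminus\{0\},e_1)$, defined over $\mathbb Q$, that represents the generator of $\pi_6(S^5)=\mathbb Z/2$. Such a map exists by simplicial approximation.

With $G$ and $\tau$ from Lemma 5.1, we impose five conditions.

* **(C1)** $\mathbf N$ is a tube, and some isomorphism $\pi_1\mathbf N\cong G$ carries $\tau(\mathbf N)$ to $\tau$. The pair $(\mathbf W,\psi)$ is a core with $\pi_1\mathbf W\cong G$, and $L_T\psi<0$ on $\mathbf S\setminus\operatorname{int}\mathbf W$.
* **(C2)** For $|w|\le\rho$, we have $y\cdot F<0$ if $0<|y|\le1$ or $|y|\ge4$. For any bound on $|w|$, we have $y\cdot F<0$ for all large $|y|$. Moreover $\nabla p\cdot F<0$ on $\mathbf K\cap\{p=1\}$, and $|g|<\rho$ for $|y|\le5$, $|s|\le1$.
* **(C3)** $g_0=0$, and $g_4,\dots,g_{15}$ are the twelve constants $\pm6e_i$. We have $b>0$ on $\mathbf S$ and $|v_*|<1$ on $\mathbf K$, where
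$$w_*=-\beta T/b,\qquad v_*=w_*+\lambda^{-1}(Dw_*)F.$$
* **(C4)** There are continuous semialgebraic fields $\bar Y_2,\bar Y_3$ on $\mathbf S$, equal to $T$ off $\operatorname{int}\mathbf W$, with $Y_j\cdot\bar Y_j>0$. They agree outside a closed ball $\mathbf D\subset\operatorname{int}\mathbf W$. On $\mathbf D$, the field $\bar Y_2$ equals $e_1$ and $\bar Y_3$ is the rescaled copy of $\eta$.
* **(C5)** The system has a certificate.

Let $\zeta(y)$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $\mathbf S$ and to $0$ for $|y|\le\frac12$ and for $|y|\ge5$.

**Lemma 5.2.** *Assume (C2) and $g_0=0$, and let $\sigma:\mathbb R^{12}\to[0,\frac{15}{16}]$ be smooth. For $\dot x_1=R(x_1,\zeta\sigma)$, the origin is stable and every solution that meets $\mathbf B\times\rho\mathbf B$ tends to it. Every other solution stays in $\mathbf K$ from some time on. The same holds with $r$ in place of $R$.*

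*Proof.* We have $\sup|g(y,\zeta\sigma)|<\rho$. So $w$ is bounded and eventually enters $\rho\mathbf B$, which it cannot leave. By (C2), $y$ is bounded too.

Once $|w|\le\rho$, the norm of $y$ decreases strictly for $|y|\ge4$ and for $0<|y|\le1$. Thus $y$ either ends up in $\mathbf S$ or tends to $0$, and it tends to $0$ if it reaches $\mathbf B$. For $|y|\le\frac12$ we have $\dot w=-\lambda w$. This gives convergence and stability. Passing from $R$ to $r$ only rescales time, by a factor bounded above and below. ∎

**Lemma 5.3.** *Data satisfying (C1)–(C5), and a certificate, can be computed from $\mathcal M$.*

*Proof.* **Reduction to existence.** We search through all candidate data together with all finite witnesses of the conditions. Once the fields in (C4) and the certificate are listed, everything except the homotopy-theoretic part of (C1) is decidable by Tarski's theorem.

That remaining part also has finite witnesses. Compact semialgebraic pairs can be triangulated effectively [1]. This gives presentations of their fundamental groups and the based relative chain complexes of their universal covers. Then:

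* a group isomorphism is witnessed by words defining it and its inverse;
* an inclusion inducing an isomorphism on $\pi_1$ is a homotopy equivalence exactly when the relative complex has a chain contraction;
* the contraction gives a matrix representing the torsion, and equality with $\tau$ is witnessed by a stable factorization using elementary matrices and a unit $\pm g$.

Each witness needs only finitely many identities between words, and each true identity has a finite derivation. It is therefore enough to prove that suitable data exist.

**A model.** Take the objects of Lemma 4.1, writing $p^\circ,\psi^\circ,T^\circ$ for $p,\psi,T$. Multiply the three vector fields by a small constant so that $|T^\circ|<\frac14$ on $\mathbf S$.

Deform $X_0$ inside $\operatorname{int}\mathbf W$, without creating zeros, to a field $X_2$ equal to $e_1$ near a rational ball $\mathbf D$. Let $X_3$ be obtained from $X_2$ by inserting $\eta$ on $\mathbf D$.

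Let $g^\circ$ be the Lagrange interpolant in $s$, at the nodes $s_j$, of the values

$$0,\quad X_1-T^\circ,\quad X_2-T^\circ,\quad X_3-T^\circ,\quad \pm6e_1,\ \dots,\ \pm6e_6 .$$

Fix a rational $\rho$ with $|g^\circ|<\rho$ for $|y|\le5$, $|s|\le1$. Let $b^\circ\ge0$ be a cutoff supported in $\operatorname{int}\mathbf N$ and equal to $1$ near $\operatorname{supp}\beta$. Then $T^\circ+b^\circ g_j^\circ=X_j$ for $j=1,2,3$.

**Polynomial approximation.** On $\{|y|\le6\}$, choose rational polynomials as follows:

* $p$ is $C^1$-close to $p^\circ$;
* $\psi=|y|^2+(|y|^2-4)(9-|y|^2)q(y)$ is $C^1$-close to $\psi^\circ$;
* $g_1,g_2,g_3$ are uniformly close to their models, and $g$ is defined by the same interpolation;
* $b=|y|^2b_0$, where $b_0>0$ is uniformly close to $b^\circ/|y|^2$;
* $T'$ is $C^1$-close to $T^\circ$, and $T'(0)=0$.

Then put $T=T'-(|y|/5)^{2d}y$, with $d$ large. The added term is $C^1$-small for $|y|\le4$, points inward everywhere, and dominates the other terms for $|y|\ge6$.

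The sets $\mathbf N$ and $\mathbf W$ change only by an isotopy, so (C1) holds. Condition (C2) holds because $b_0$ is small outside $\operatorname{int}\mathbf N$ in $\{|y|\le6\}$. We have $|w_*|<\frac12$, so (C3) holds for all large $\lambda$.

For (C4), patch $T$, $Y_2$ and $e_1$ with semialgebraic weights to obtain $\bar Y_2$ close to $X_2$, and insert $\eta$ to obtain $\bar Y_3$. Both $Y_j$ and $\bar Y_j$ are close to $X_j$, which has no zero on $\mathbf S$.

**Condition (C5).** We apply Lemma 4.2, with $r_0=(F,-\lambda w)$. For $\lambda\ge1$,

$$x_1\cdot r_0\le y\cdot T+\tfrac12b^2|y|^2-\tfrac12|w|^2 .$$

This gives the required inequality near $0$ and, for large $d$, off a compact set. Since $L_T\psi^\circ<0$ on $\{\psi^\circ\ge c\}$, the attractor lies in $\{\psi^\circ\le c\}\times\{0\}$.

Use the virtual control $s_1\zeta$, and consider a solution of $\dot x_1=R(x_1,s_1\zeta)$ starting in this set with $|y|>1$. While it is in $\mathbf K$,

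$$\tfrac d{dt}(w-g_1)=-\lambda(w-g_1)-(Dg_1)F,\qquad\text{so}\qquad|w-g_1|\le C(e^{-\lambda t}+\lambda^{-1}).$$

Since $Y_1$ is close to $X_1$, we have $L_{Y_1}\psi_1\le-\gamma<0$ on $\mathbf S\cap\{\psi_1\le c'\}$. While $y$ is in this set, it follows that

$$\dot\psi_1\le-\gamma+C'(e^{-\lambda t}+\lambda^{-1}),$$

with constants independent of $\lambda$. By Lemma 4.1(d), the initial value of $\psi_1$ is below $c'$ by a fixed margin. For large $\lambda$, therefore, $\psi_1$ stays below $c'$ and the solution reaches $|y|=1$. By Lemma 5.2 it tends to $0$, as do the solutions starting with $|y|\le1$. ∎

### 5.5 Oscillating virtual controls

The next lemma lets a single static virtual control act as a mixture of the values $s_j$. The motion of $y$ serves as a clock, so no mixing is allowed where $\dot y=0$.

**Lemma 5.4.** *Let $\mu_0,\dots,\mu_{15}\ge0$ be continuous on $\mathbf K$, with sum $1$. Suppose that at each zero of $F$ one of them equals $1$. If $\bar R=\sum_j\mu_jR(\cdot,s_j)$ clears $\mathbf K$, then so does $R(\cdot,\sigma(\cdot))$ for some smooth $\sigma:\mathbb R^{12}\to[0,\frac{15}{16}]$.*

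*Proof.* For each $x_1$, consider the function of $\theta\in\mathbb R/\mathbb Z$ that takes the values $s_j$ on consecutive intervals of lengths $\mu_j(x_1)$. Convolve it in $\theta$ with a narrow smooth probability density. The result $\Gamma(x_1,\theta)$ is continuous, takes values in $[0,\frac{15}{16}]$, and is independent of $\theta$ where $F=0$. For a narrow enough density, the field

$$\tilde R(x_1)=\int_0^1R(x_1,\Gamma(x_1,\theta))\,d\theta$$

is so close to $\bar R$ that it clears $\mathbf K$. Define

$$\Lambda(y)=\sum_{i=1}^62^i\cos y_i,\qquad\sigma_k(x_1)=\Gamma\big(x_1,\sqrt k\,\Lambda(ky)\big).$$

We first show that, for $0<\delta<C$,

$$\int_0^1e^{i\nu\Lambda(a+t\xi)}\,dt\to0\quad\text{as }|\nu|\to\infty,\tag{6}$$

uniformly in $a\in(\mathbb R/2\pi\mathbb Z)^6$ and $\delta\le|\xi|\le C$.

The analytic function $t\mapsto\Lambda(a+t\xi)$ is not constant on $\mathbb R$, because the amplitude of its last nonconstant term exceeds the sum of the earlier amplitudes. So its derivative has finitely many zeros in $[0,1]$. Remove intervals of small total length around them. On the rest, the derivative is bounded away from zero for all nearby $(a,\xi)$, and integration by parts gives $O(1/|\nu|)$. Compactness of the parameter set proves (6).

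Now suppose that, for every $k$, some solution $x^k=(y^k,w^k)$ of $\dot x_1=R(x_1,\sigma_k(x_1))$ stays in $\mathbf K$. Put $\theta_k=\sqrt k\,\Lambda(ky^k)$ and

$$\Delta(x_1,\theta)=R(x_1,\Gamma(x_1,\theta))-\tilde R(x_1).$$

We claim that the integral of $\Delta(x^k,\theta_k)$ over any bounded time interval tends to $0$.

The function $\Delta$ has zero mean in $\theta$ and vanishes where $F=0$. By Fejér's theorem and a cutoff, it is a uniform limit of finite sums of terms $d(x_1)e^{2\pi im\theta}$. Here $m\ne0$, and $d$ is continuous and supported in $\{|F|\ge\delta\}$ for some $\delta>0$. It suffices to treat one such term.

Split the time interval into pieces $[t_0,t_0+1/k]$. On each piece, $d(x^k)$ is constant up to a uniform $o(1)$. Since $F$ does not depend on $s$, the velocities $\dot y^k=F(x^k)$ are Lipschitz in time, uniformly in $k$. Hence, for $0\le t\le1$,

$$\theta_k(t_0+t/k)=\sqrt k\,\Lambda\big(ky^k(t_0)+tF(x^k(t_0))\big)+O(k^{-1/2}).$$

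By (6), each piece contributes $o(1/k)$ uniformly, and the claim follows.

A subsequence of $x^k$ therefore converges to a solution of $\dot x_1=\tilde R(x_1)$ that stays in $\mathbf K$. This is a contradiction. So $R(\cdot,\sigma_k(\cdot))$ clears $\mathbf K$ for some $k$. Extending $\sigma_k$ to $\mathbb R^{12}$ and smoothing it gives $\sigma$. ∎

### 5.6 Proof of Theorem 1

The algorithm outputs the system and the certificate of Lemma 5.3.

**Suppose that $\mathcal M$ does not halt.** Then $\tau(\mathbf N)\ne0$. Let $\varphi$ be a static stabilizer. Since $r=0$ on the hyperplane $x_2=1$, the function $\varphi$ has no zero there. It cannot be positive there, for then $\{x_2\ge1\}$ would be forward invariant. With the same argument at $x_2=-1$, we get

$$x_2\,\varphi(x)<0\qquad\text{for }|x_2|=1.\tag{7}$$

By continuity, $x_2\varphi<0$ on $\mathbf K\times\{\pm a\}$ for some $a\in(0,1)$. By (C2), Proposition 3.1 applies with $\mathbf Z=\rho\mathbf B\times[-a,a]$. It gives a solution with $|y|\ge1$ for all time, a contradiction.

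If a control Lyapunov function $V$ existed, a partition of unity would give a feedback, continuous off the origin, with $\dot V<0$ there. This uses that (2) is affine in $u$. The argument above does not involve the feedback near the origin, so it gives the same contradiction.

**Suppose that $\mathcal M$ halts.** Then $\mathbf W$ is simply connected. We build a stabilizer in four steps.

*Step 1: a target field.* By (F2), we can change $\psi$ on a compact subset of $\operatorname{int}\mathbf W$ to a function $\psi_2$ with no critical point in $\mathbf S$. Patching $-\nabla\psi_2$ with $T$ gives a smooth field $X$, equal to $T$ off $\operatorname{int}\mathbf W$, with $L_X\psi_2<0$ on $\mathbf S$.

Compare $X$ and $\bar Y_2$ as maps $\mathbf W\to\mathbb R^6\setminus\{0\}$. They agree on $\partial\mathbf W$. The obstructions to a homotopy relative to $\partial\mathbf W$ lie in

$$H^5(\mathbf W,\partial\mathbf W;\mathbb Z)\cong H_1(\mathbf W)=0\qquad\text{and}\qquad H^6(\mathbf W,\partial\mathbf W;\pi_6S^5)\cong\mathbb Z/2 .$$

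Replacing $\bar Y_2$ by $\bar Y_3$ changes the second obstruction by the generator. So $X$ is homotopic to $\bar Y_j$, relative to $\partial\mathbf W$, for some $j\in\{2,3\}$. Fix this $j$, and let $m=\min_{\mathbf S}|X|^2>0$.

Lift the homotopy through the fibration $SO(6)\to S^5$. This gives rotations $Q(y,t)$, for $y\in\mathbf S$ and $t\ge0$, such that $Q(y,0)\bar Y_j$ is a positive multiple of $X$, and $Q=I$ if $t\ge m$ or $y\notin\operatorname{int}\mathbf W$. By (C4),

$$X(y)\cdot Q(y,0)Y_j(y)>0\qquad\text{on }\mathbf S.\tag{8}$$

We make $Q$ smooth by a small perturbation that keeps (8) and the conditions $Q=I$.

*Step 2: slow tracking.* Consider on $\mathbf K$ the auxiliary system $\dot y=F$, $\dot w=\lambda(v-w)$, with input $v\in\mathbb R^6$. For $\delta>0$, put

$$\omega=\frac{w-w_*(y)}\delta,\qquad E(y,\omega)=Q(y,|\omega|^2)\,\omega-X(y).$$

The definitions in (C3) give

$$F=(1-\beta)T+\delta b\,\omega,\qquad\delta\dot\omega=\lambda(v-v_*-\delta\omega).\tag{9}$$

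For fixed $y$, the map $\omega\mapsto Q(y,|\omega|^2)\omega$ is a diffeomorphism, with inverse $\xi\mapsto Q(y,|\xi|^2)^{\top}\xi$. So we obtain $\dot E=-\lambda E$ by taking $v$ equal to

$$v^\delta=v_*+\delta\Big[\omega-(\partial_\omega E)^{-1}\big(E+\lambda^{-1}(\partial_yE)F\big)\Big].$$

The bracket is bounded on $\mathbf K$, uniformly in $\delta$. Indeed, $F$ is bounded on $\mathbf K$, and the set $\mathbf S\times\{|\omega|^2\le m\}$ is compact. Outside that set the bracket equals $X+\lambda^{-1}(DX)F$. By (C3), we can therefore fix $\delta$ so that $|v^\delta|<1$ on $\mathbf K$. Then

$$v^\delta=\sum_{i=1}^6\sum_\pm\frac{1\pm v_i^\delta}{12}\,(\pm6e_i)$$

is a convex combination of $g_4,\dots,g_{15}$ with continuous weights.

*Step 3: the points where $F=0$.* At such a point $w=-T/b$. The input $v=g_j(y)$ then gives $\dot y=0$ and $\dot\omega=\lambda Y_j/(\delta b)$. We check that $E\cdot\dot E<0$ for this input.

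If $y\in\mathbf W$, then $\beta=1$, and (9) gives $\omega=0$. So $E=-X$ and $\dot E=Q(y,0)\dot\omega$, and the inequality is (8).

If $y\notin\mathbf W$, then $Q=I$ and $X=T$. By (9), $\omega$ is a nonpositive multiple of $X$. So $E$ is a negative multiple of $X$ and $\dot E=\dot\omega$, and (8) applies again.

Choose a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $\mathbf K\cap\{F=0\}$ and supported where the input $g_j$ gives $E\cdot\dot E<0$. The input

$$v=\chi g_j+(1-\chi)v^\delta$$

defines a $C^1$ field $\bar R$ of the form required by Lemma 5.4. Since $\dot E$ is affine in $v$, this field satisfies $E\cdot\dot E<0$ wherever $E\ne0$.

*Step 4: conclusion.* If a solution of $\bar R$ stayed in $\mathbf K$, its limit set would be a compact invariant subset of $\{E=0\}$, by LaSalle's principle. On that set $|\omega|^2=|X|^2\ge m$, so $\omega=X$. Since $T=X$ wherever $\beta<1$, equation (9) becomes

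$$\dot y=(1-\beta+\delta b)X(y).$$

Thus $\psi_2$ would decrease strictly on a compact invariant set, which is impossible. So $\bar R$ clears $\mathbf K$.

Let $\sigma$ be given by Lemma 5.4. By Lemma 5.2, the smooth virtual control $\hat\sigma=\zeta\sigma$ makes the origin globally asymptotically stable for $\dot x_1=r(x_1,\hat\sigma)$. Let $V$ be a smooth, proper, strict Lyapunov function for this system [10], and put $e=x_2-\hat\sigma(x_1)$. The classical backstepping law [20]

$$u=\nabla\hat\sigma\cdot r-e-\nabla V\cdot\int_0^1\partial_{x_2}r(x_1,\hat\sigma+te)\,dt$$

is smooth and makes $V+\frac12e^2$ a strict Lyapunov function for (2). ∎

### 5.7 Proof of Corollary 3.2

Suppose that such a function exists. Given $\mathcal M$, compute the system (5). Choose $L$ so that the interior of $L\mathbf B$ contains

$$\mathbf C=\{|y|\le4,\ |w|\le\rho,\ |x_2|\le1\},$$

and compute $C$. By (C2), the set $\mathbf C$ is forward invariant under any Lipschitz feedback that satisfies (7) on $\mathbf C$. Within $\mathbf C$, the norm of $y$ cannot increase once it is at most $1$.

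If $\mathcal M$ halts, there is therefore a $C$-Lipschitz $\varphi$, with $\varphi(0)=0$ and satisfying (7), under which $|y(C)|\le\frac12$ for all solutions starting in $\mathbf C$. Gronwall's lemma gives a computable rational $\delta>0$ such that changing $\varphi$ by at most $3\delta$, while keeping (7), yields $|y(C)|\le\frac34$.

Compute a finite list of rational polynomials that approximates, within $\delta$ on $\mathbf C$, every $C$-Lipschitz function vanishing at $0$. Bernstein polynomials with rounded coefficients provide one. Subtract $2\delta x_2$ from each, and keep those that satisfy (7) on $\mathbf C$. For each remaining feedback, compute the maximum of $|y(C)|$ over initial points in $\mathbf C$ to within $\frac1{16}$. Accept if one of the computed values is at most $\frac78$.

If $\mathcal M$ halts, this procedure accepts. If it accepts, some feedback satisfying (7) on $\mathbf C$ clears $\mathbf K\times[-1,1]$. Proposition 3.1, used as in Section 5.6, then gives $\tau(\mathbf N)=0$, so $\mathcal M$ halts. This would decide the halting problem. ∎

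## 6 Conclusion

The assumptions that allow a backstepping controller to be combined with a local one can be certified mechanically. Whether a continuous static law could replace the combination cannot be decided, even from the certificate. On the systems constructed here, the answer is determined by a Whitehead torsion.

The result concerns static feedback and polynomials of unbounded degree, and we do not claim that dimension 13 is minimal. The polynomial systems use the factor $1-x_2^2$ to confine the virtual control. The example of Section 4 shows that the obstruction itself does not depend on this device. We do not know whether the problem is decidable in low dimensions, in particular in the plane.

## References

1. S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.
2. M.-A. Belabbas and J. Ko, *Dynamic global feedback stabilization: why do the twist?*, arXiv:2404.18380.
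3. R. W. Brockett, *Asymptotic stability and feedback stabilization*, in Differential Geometric Control Theory, Birkhäuser, 1983.
4. T. A. Chapman, *Cell-like mappings of Hilbert cube manifolds: applications to simple homotopy theory*, Bull. Amer. Math. Soc. 79 (1973).
5. J.-M. Coron, *A necessary condition for feedback stabilization*, Systems Control Lett. 14 (1990).
6. M. Gromov, *Partial Differential Relations*, Springer, 1986.
7. W. Jongeneel, M. Scolamiero and K. H. Johansson, *On necessary conditions for feedback stabilizability when the control space is a fiber bundle*, arXiv:2611.12143.
8. M. Kervaire, *Le théorème de Barden–Mazur–Stallings*, Comment. Math. Helv. 40 (1965).
9. M. Korda, *Lyapunov stability of polynomial vector fields is undecidable*, arXiv:2609.22058.
10. J. Kurzweil, *On the inversion of Lyapunov's second theorem on stability of motion*, Czechoslovak Math. J. 6 (1956).
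11. M. D. Kvalheim, *Obstructions to asymptotic stabilization*, SIAM J. Control Optim. 61 (2023).
12. M. D. Kvalheim and D. E. Koditschek, *Necessary conditions for feedback stabilization and safety*, J. Geom. Mech. 14 (2022).
13. W. Lück and M. Rørdam, *Algebraic K-theory of von Neumann algebras*, K-Theory 7 (1993).
14. C. F. Miller III, *Decision problems for groups: survey and reflections*, in Algorithms and Classification in Combinatorial Group Theory, Springer, 1992.
15. J. Milnor, *Whitehead torsion*, Bull. Amer. Math. Soc. 72 (1966).
16. A. Nabutovsky, *Non-recursive functions, knots "with thick ropes", and self-clenching "thick" hyperspheres*, Comm. Pure Appl. Math. 48 (1995).
17. C. Prieur, *Uniting local and global controllers with robustness to vanishing noise*, Math. Control Signals Systems 14 (2001).
18. C. Prieur and L. Praly, *Uniting local and global controllers*, Proc. 38th IEEE Conference on Decision and Control, 1999.
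19. I. O. Shevchenko, J. Liu and X. Liu, *Global asymptotic stability of homogeneous polynomial vector fields is undecidable*, arXiv:2610.12434.
20. E. D. Sontag, *Mathematical Control Theory*, 2nd ed., Springer, 1998.
21. E. D. Sontag, *Stability and stabilization: discontinuities and the effect of disturbances*, arXiv:math/9902026.
22. H. Stein Shiromoto, V. Andrieu and C. Prieur, *Combining a backstepping controller with a local stabilizer*, Proc. American Control Conference, 2011; arXiv:1503.02892.
23. H. Stein Shiromoto, V. Andrieu and C. Prieur, *Relaxed and hybridized backstepping*, IEEE Trans. Automat. Control 58 (2013); arXiv:1502.03461.
24. F. W. Wilson, *On the minimal sets of non-singular vector fields*, Ann. of Math. 84 (1966).
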